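# A Short Proof of the Error Bound for Sample Transfer via Multiple Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy gradients estimated from trajectories of several tasks, with importance weights computed from an inexact transition model. Tirinzoni, Salvini, and Restelli (2019) bounded the mean square error of this estimator by a Rényi divergence plus a measure of model error. In this paper, we give a short, self-contained proof of their theorem. We read the importance weight as a posterior probability, so that variance and bias are controlled by two expectations under one distribution. A single consequence of $\log x\le x-1$ then bounds each in one line. We recover the original constants with a remainder that is never larger, and the same argument covers unknown source models. For known models, we reprove their guarantee against negative transfer relative to REINFORCE and show that its per-decision counterpart needs a correction.

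## 1. Introduction

A reinforcement learning agent often holds trajectories from environments that resemble the one it must now solve. Multiple importance sampling (MIS) (Veach & Guibas, 1995) turns such data into an estimate of the current policy gradient. The weights, however, depend on the dynamics of the new environment, which must usually be guessed. How much does a wrong guess cost?

Tirinzoni et al. (2019), henceforth TSR, answer this question in their Theorem 4.1. We take it as their main theorem: it is their principal technical result, and their model-estimation algorithms minimize its right-hand side.

Their proof treats variance and bias by different routes. The variance passes through a lemma on stratified sampling and a total variation estimate. The bias is split into errors from the numerator and the denominator of the weights, which are recombined and passed through Jensen's inequality. The two estimates are then merged and converted by Pinsker's inequality.

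In this paper, we replace all of these steps with one inequality used twice. The idea is to keep, with each trajectory, the label of the distribution that generated it. The whole bias then becomes the expectation of one bounded function, whose mean under the guessed model is exactly zero. The complete proof is in Appendices A.1 and A.2 and invokes no outside result. Section 5, which that proof does not use, addresses the other headline result of TSR, on negative transfer.

## 2. Preliminaries

**Policy Search** Let $\tau=(s_0,a_0,\dots,s_T)$ be a trajectory and write $x_t=(s_t,a_t)$. Its return is $\mathcal R(\tau)=\sum_{t<T}\gamma^t r_t$. For a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, let $g(\tau)=\sum_{t<T}\nabla_\theta\log\pi_\theta(a_t|s_t)$ and $G=g\mathcal R$. If $p_0$ is the trajectory density of $\pi_\theta$ in the target task, the gradient of the expected return is $\nabla J=\mathbb E_{p_0}[G]$. Unmarked norms are Euclidean, and $\mathrm{Var}[Z]=\mathbb E\|Z-\mathbb EZ\|^2$.

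**Transfer of Samples** Tasks differ only in their transitions. The data are independent trajectories $\tau_{i,j}\sim p_j$, for $0\le j\le m$ and $1\le i\le n_j$. Each $p_j$ is the density, with respect to a common measure, induced by a known policy $\pi_{\theta_j}$ in some task. The index $0$ always denotes the current policy in the target task. We assume $n_j\ge1$ and set $n=\sum_jn_j$ and $\alpha_j=n_j/n$.

**Multiple Importance Sampling** Let $\tilde p_j$ be the agent's guess for $p_j$, and let $\tilde q=\sum_j\alpha_j\tilde p_j$. The balance-heuristic estimator is

$$\widehat\nabla J=\frac1n\sum_{j,i}\frac{\tilde p_0(\tau_{i,j})}{\tilde q(\tau_{i,j})}\,G(\tau_{i,j}),\tag{1}$$

with $0/0=0$. We write $d_2(p\|q)=\int p^2/q$ and $D_{\rm KL}(p\|q)=\int p\log(p/q)$.

## 3. Transfer via Labelled Trajectories

### 3.1. Importance Weights as Posterior Probabilities

Consider the true and the guessed distributions of a labelled trajectory,

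$$P(j,\tau)=\alpha_jp_j(\tau),\qquad \tilde P(j,\tau)=\alpha_j\tilde p_j(\tau).$$

Define

$$I=\mathbf 1\{j=0\},\qquad \rho(\tau)=\frac{\alpha_0\tilde p_0(\tau)}{\tilde q(\tau)}\in[0,1].$$

The rescaled weight $\rho$ is the probability under $\tilde P$ that $\tau$ carries the label $0$. Since $\rho\tilde q=\alpha_0\tilde p_0$, every $\tilde p_0$-integrable function $H(\tau)$ satisfies the first identity below, and the other two follow in the same way:

$$\mathbb E_{\tilde P}[(\rho-I)H]=0,\qquad \mathbb E_{\tilde P}[\rho]=\alpha_0,\qquad \mathbb E_{\tilde P}[\rho^2]=\alpha_0^2\,d_2(\tilde p_0\|\tilde q).\tag{2}$$

### 3.2. Change of Measure

These identities hold under $\tilde P$, whereas the error of (1) is governed by $P$. We measure the gap by

$$K=D_{\rm KL}(\tilde P\|P)=\sum_{j=0}^m\alpha_jD_{\rm KL}(\tilde p_j\|p_j).$$

**Lemma 3.1.** *Every measurable $h(j,\tau)$ with $|h|\le\frac12$ satisfies*

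$$\mathbb E_P[h]\le K+\mathbb E_{\tilde P}[h]+\mathbb E_{\tilde P}[h^2].$$

This is a standard kind of inequality (see Section 6). We prove it in Appendix A.1.

## 4. The Case of Unknown Models

Following TSR, suppose that $s_{t+1}=f(x_t)+\epsilon_t$ with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and that tasks differ in $f$. The source functions are known. The target function is drawn from a distribution $\varphi$, with pointwise mean $\bar f(x)$ and covariance $\Sigma(x)$. Given $f$, the data are as in Section 2.

Let $\mathcal J_{\rm tgt}\ni0$ index the proposals from the target task. For a fixed guess $\tilde f$, take $\tilde p_j=p(\cdot|\theta_j,\tilde f)$ if $j\in\mathcal J_{\rm tgt}$, and $\tilde p_j=p_j$ otherwise. Finally, set

$$\alpha_{\rm tgt}=\sum_{j\in\mathcal J_{\rm tgt}}\alpha_j,\qquad p_\alpha=\sum_{j\in\mathcal J_{\rm tgt}}\frac{\alpha_j}{\alpha_{\rm tgt}}\,\tilde p_j .$$

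**Theorem 4.1** (Theorem 4.1 of TSR, with explicit constants)**.** *Suppose that $\|G\|_\infty\le B$ almost surely. Then, for every $\tilde f$,*

$$\begin{aligned}\mathbb E\|\widehat\nabla J-\nabla J\|^2\le{}&\frac{dB^2}{n}\,d_2(\tilde p_0\|\tilde q)\\&+c_1dB^2\sum_{t=0}^{T-1}\mathbb E_{\tau\sim p_\alpha}\Big[\|\bar f(x_t)-\tilde f(x_t)\|^2+\mathrm{Tr}\,\Sigma(x_t)\Big]+\frac{dB^2}{4nn_0},\end{aligned}\tag{3}$$

*where $c_1=4\alpha_{\rm tgt}/(\alpha_0^2\sigma^2)$ and the expectation on the left is over the data and $f\sim\varphi$.*

The variance is controlled by $\mathbb E_P[\rho^2]$, and the bias equals $\mathbb E_P[(\rho-I)G]/\alpha_0$. Equation (2) evaluates both quantities under $\tilde P$, and Lemma 3.1 carries them over to $P$.

**Discussion** The shorter argument loses nothing. Our $c_1$ is the constant in the proof of TSR and in their Proposition 4.1. The remainder in their equation (21) is $dB^2\alpha_{\rm tgt}/(4n_0^2)$, which is ours multiplied by $\alpha_{\rm tgt}/\alpha_0\ge1$. The difference matters when target trajectories accumulate while the batch size $n_0$ stays fixed. Their remainder then tends to a positive constant, whereas ours is $\mathcal O(n^{-1})$ for every allocation of samples.

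**Remark 4.1** (Unknown source models)**.** The central estimate of the proof, equation (6), does not require $\tilde p_j=p_j$ for any $j$. Suppose that every $f_j\sim\varphi_j$ is uncertain and is replaced by a guess $\tilde f_j$. Applying (7) to every index gives (3) with middle term

$$\frac{4dB^2}{\alpha_0^2\sigma^2}\sum_{j=0}^m\alpha_j\sum_{t=0}^{T-1}\mathbb E_{\tilde p_j}\Big[\|\bar f_j(x_t)-\tilde f_j(x_t)\|^2+\mathrm{Tr}\,\Sigma_j(x_t)\Big].$$

This is Theorem B.1 of TSR, with its $\mathcal O(1)$ remainder improved to $dB^2/(4nn_0)$.

## 5. Robustness to Negative Transfer

Now let the transitions be arbitrary but known, so that $\tilde P=P$, and write $q=\tilde q$. The control-variate (CV) estimator of TSR subtracts from each coordinate of each summand of (1) a linear combination of the functions $p_j/q-1$ and of the corresponding coordinate of $gp_0/q$. The coefficients are chosen to minimize the variance. Theorem 3.2 of TSR asserts that gradient ascent with this estimator inherits the convergence guarantee of REINFORCE, and that a per-decision version inherits that of GPOMDP.

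We assume that, given the past, the trajectories used at each iteration are independent draws from their stated laws, with $n_0\ge n_{\min}$. The proof of TSR also relies on this when it treats the estimator as conditionally unbiased. It is an idealization when stored trajectories have influenced the current parameter, and we do not remove it.

**Theorem 5.1** (First assertion of Theorem 3.2 of TSR)**.** *The CV estimator has variance at most $\mathrm{Var}_{p_0}[G]/n_0$. Suppose further that $J$ is $L$-smooth with finite supremum $J^*$, that $\mathrm{Var}_{p_0}[G]\le V$ for all $\theta$, and that the step size satisfies $0<\eta\le2/L$. Then the CV iterates and the REINFORCE iterates with batch size $n_{\min}$ both satisfy, for all $k\ge1$,*

$$\frac{2-\eta L}{k}\sum_{l=0}^{k-1}\mathbb E\|\nabla J(\theta^{(l)})\|^2\le\frac{2\,(J^*-J(\theta^{(0)}))}{\eta k}+\frac{\eta LV}{n_{\min}}.\tag{4}$$

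Thus, any accuracy that (4) certifies without transfer is also certified with it, which is the sense in which TSR prove robustness.

For the second assertion, let $X_t=\gamma^tr_t\,g(\tau_{0:t})$ and $w_t=p_0(\tau_{0:t})/q(\tau_{0:t})$. GPOMDP averages $\sum_tX_t$, while the per-decision estimator averages $\sum_tw_tX_t$. TSR state without proof that the latter, with control variates, never has the larger variance. They do not list these control variates, so we allow any square-integrable functions of the prefix density ratios and scores, with deterministic coefficients. The assertion then fails.

**Proposition 5.1.** *For every $M>0$, there is a transfer problem with $J(\theta)=-\theta^2-1$ and $n_{\min}=1$ in which $\frac12\sum_{l=0}^1\mathbb E|\nabla J(\theta^{(l)})|^2$ equals $30\eta^2$ for GPOMDP, but is at least $M^2\eta^2$ for the per-decision estimator with any such control variates.*

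**Remark 5.1** (A corrected per-decision guarantee)**.** Suppose the control variates have mean zero under $q$ and include every $w_t-1$. The variance argument of Theorem 5.1 applies to each $X_t$ on prefixes. By the triangle inequality in $L^2$, the optimal variance is at most $(\sum_t\sqrt{\mathrm{Var}_{p_0}[X_t]})^2/n_0$. The same triangle inequality applies to GPOMDP. Hence both algorithms satisfy (4) with $V=\sup_\theta(\sum_t\sqrt{\mathrm{Var}_{p_0}[X_t]})^2$.

## 6. Related Works

The closest work is TSR, whose proof of Theorem 4.1 is the only earlier one we know. (The thesis of Tirinzoni (2020) also studies sample transfer, but we have not examined its proofs.) We keep their first step, the bias–variance decomposition, and their last, the Gaussian computation of the KL divergence. Our contribution is the argument between the two.

Both of our tools have precedents. The description of the balance heuristic through random labels and Rao–Blackwellization appears in Elvira et al. (2019) and Medina-Aguayo & Everitt (2019). Lemma 3.1 is an instance of the variational lower bound on the KL divergence (Donsker & Varadhan, 1983; Nguyen et al., 2010). Related Bernstein-type inequalities are used in reinforcement learning by Talebi & Maillard (2018) and Tiapkin et al. (2023). More recently, Aeckerle-Willems et al. (2026) bounded the error of defensive importance sampling with estimated proposals. Their defensive estimator is unbiased, whereas (1) generally is not.

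Finally, the variance bound in Theorem 5.1 and the coefficient that proves it are due to Owen & Zhou (2000); see also He & Owen (2014). The passage to (4) is standard (Ghadimi & Lan, 2013). Proposition 5.1 exploits covariances across time, as do the counterexamples of Liu et al. (2020) for per-decision importance sampling.

## 7. Conclusion

We proved the error bound of TSR by applying one elementary inequality to two functions of a labelled trajectory. The argument keeps their constants, sharpens their remainder, and handles uncertain source and target models together. An open question is how the bound changes when the guessed model is fitted on the very trajectories that it reweights.

## A. Proofs

### A.1. Proof of Lemma 3.1

We may assume $K<\infty$. For $|u|\le\frac12$ we have $\log(1-u)+u+u^2\ge0$, since this function vanishes at $0$ and its derivative $u(1-2u)/(1-u)$ has the sign of $u$. Combining this with $\log x\le x-1$ gives

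$$-\mathbb E_{\tilde P}[h+h^2]-K\;\le\;\mathbb E_{\tilde P}\Big[\log\frac{(1-h)P}{\tilde P}\Big]\;\le\;\mathbb E_P[1-h]-1\;=\;-\mathbb E_P[h].\qquad\square$$

### A.2. Proof of Theorem 4.1

Fix $f$. After dividing $G$ by $\sqrt d\,B$, we may assume $\|G\|\le1$. We may also assume this everywhere: $p_0$ and $\tilde p_0$ vanish on the same set, so setting $G=0$ where the bound fails almost surely changes neither (1) nor $\nabla J$.

The estimator $\alpha_0\widehat\nabla J=\frac1n\sum_{j,i}(\rho G)(\tau_{i,j})$ has mean $\mathbb E_P[\rho G]$, while $\alpha_0\nabla J=\mathbb E_P[IG]$. Its bias is therefore $b=\mathbb E_P[(\rho-I)G]$, and $\|b\|\le1$. By independence,

$$\alpha_0^2\,\mathbb E\|\widehat\nabla J-\nabla J\|^2=\frac1n\sum_j\alpha_j\mathrm{Var}_{p_j}[\rho G]+\|b\|^2\le\frac{\mathbb E_P[\rho^2]}n+\|b\|^2.\tag{5}$$

Apply Lemma 3.1 to $h=\rho^2/(4n)$. By (2) and $\rho^4\le\rho$,

$$\frac{\mathbb E_P[\rho^2]}n\le4K+\frac{\alpha_0^2\,d_2(\tilde p_0\|\tilde q)}n+\frac{\alpha_0}{4n^2}.$$

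Apply it again to $h=\frac12(\rho-I)\langle b,G\rangle$. Here $|h|\le\frac12\|b\|$, and $\mathbb E_{\tilde P}[h]=0$ by (2). Hence

$$\tfrac12\|b\|^2\le K+\tfrac14\|b\|^2,\qquad\text{that is,}\qquad\|b\|^2\le4K.$$

Substituting both bounds in (5) and undoing the scaling, we obtain

$$\mathbb E\|\widehat\nabla J-\nabla J\|^2\le dB^2\Big(\frac{d_2(\tilde p_0\|\tilde q)}n+\frac{8K}{\alpha_0^2}+\frac1{4nn_0}\Big).\tag{6}$$

It remains to average $K$, the only term on the right that depends on $f$. Source indices contribute zero to it. Let $j\in\mathcal J_{\rm tgt}$ and $\Delta=\tilde f-f$, so that $\mathbb E_\varphi\|\Delta(x)\|^2=\|\bar f(x)-\tilde f(x)\|^2+\mathrm{Tr}\,\Sigma(x)$. We may assume that the right side of (3) is finite, so $\Delta(x_t)$ is square-integrable under $\tilde p_j$ for almost every $f$. Under $\tilde p_j$, the noise $\epsilon_t=s_{t+1}-\tilde f(x_t)$ is centered and independent of $x_t$. The policy and initial-state factors cancel in $\tilde p_j/p_j$, leaving

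$$D_{\rm KL}(\tilde p_j\|p_j)=\sum_{t=0}^{T-1}\mathbb E_{\tilde p_j}\Big[\frac{\|\epsilon_t+\Delta(x_t)\|^2-\|\epsilon_t\|^2}{2\sigma^2}\Big]=\frac1{2\sigma^2}\sum_{t=0}^{T-1}\mathbb E_{\tilde p_j}\|\Delta(x_t)\|^2.\tag{7}$$

Since $\tilde p_j$ does not depend on $f$, we can exchange the two expectations:

$$\mathbb E_\varphi[K]=\frac{\alpha_{\rm tgt}}{2\sigma^2}\sum_{t=0}^{T-1}\mathbb E_{p_\alpha}\Big[\|\bar f(x_t)-\tilde f(x_t)\|^2+\mathrm{Tr}\,\Sigma(x_t)\Big].$$

Averaging (6) over $f$ gives (3). $\square$

### A.3. Proof of Theorem 5.1

All control variates have mean zero under $q$, so the estimator is unbiased for any coefficients. Let $\mu=\nabla J$. Give $p_0/q-1$ the coefficient $\mu$, coordinate by coordinate, and give the others the coefficient zero. The estimator becomes $\mu+\frac1{n_0}\sum_{j,i}\rho(\tau_{i,j})(G(\tau_{i,j})-\mu)$. By independence, $\rho^2\le\rho$, and (2) with $\tilde P=P$, its variance is at most

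$$\frac n{n_0^2}\,\mathbb E_P\big[\rho\|G-\mu\|^2\big]=\frac n{n_0^2}\,\mathbb E_P\big[I\|G-\mu\|^2\big]=\frac{\mathrm{Var}_{p_0}[G]}{n_0}.$$

The optimal coefficients do at least as well. Both algorithms therefore use conditionally unbiased gradients with variance at most $V/n_{\min}$, and $L$-smoothness gives

$$\mathbb E\big[J(\theta^{(l+1)})-J(\theta^{(l)})\big]\ge\Big(\eta-\frac{L\eta^2}2\Big)\mathbb E\|\nabla J(\theta^{(l)})\|^2-\frac{L\eta^2V}{2n_{\min}}.$$

Sum over $l<k$, use $J\le J^*$, and multiply by $2/(\eta k)$. $\square$

### A.4. Proof of Proposition 5.1

Take $T=3$ and $\gamma=1$. Every state records the time and a uniform sign $\xi$ drawn at the start. The first action is $a\sim\mathcal N(\theta,1)$. Later actions follow a fixed law and have no effect, so every prefix score equals $a-\theta$. The rewards are

$$r_0=-a^2+M\xi,\qquad r_1=0,\qquad r_2=-M\xi,$$

which gives $J(\theta)=-\theta^2-1$. The two tasks differ only in a flag that appears in $s_2$, equal to $0$ in the target and to $1$ in the source.

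Start at $\theta^{(0)}=0$. If $Z$ is the first gradient estimate, then $\theta^{(1)}=\eta Z$, and the quantity in the proposition equals $2\eta^2\mathbb E[Z^2]$. GPOMDP with one trajectory has $Z=-a^3$, so $\mathbb E[Z^2]=15$.

Give the transfer algorithm one target trajectory $(a,\xi)$ and one source trajectory $(a',\xi')$, both under $\theta=0$. Then $w_0=1$ on both, while $w_2$ is $2$ on the first and $0$ on the second. Density ratios and scores do not involve the signs, so

$$Z=\tfrac M2(\xi'a'-\xi a)+C(a,a')$$

for some function $C$, which absorbs all the control variates. Averaging over the signs first gives $\mathbb E[Z^2]\ge\frac{M^2}4\,\mathbb E[a^2+a'^2]=M^2/2$. $\square$
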